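# Temperature Collapse in Stochastic Constrained DRO: A Sharp Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-constrained distributionally robust optimization (DRO) turns the softmax temperature into a trainable variable. The SCDRO algorithm of Qi et al. (2023) trains it using a moving average of rate $\beta$. Their analysis sends $\beta$ to zero, while their experiments keep it fixed. We determine when the temperature collapses to its lower bound at fixed $\beta$ and batch size $B$. There is a critical radius, independent of the sample size, above which it collapses almost surely for all non-negative losses and all starting points. This radius equals $\log N-\log\log N-1+o(1)$, where $N=B(2-\beta)/(\beta(1-\beta))$. For large batches it is smaller than the threshold $\log B$ obtained with no moving average at all. At every radius, the lower bound attracts the temperature on every data set whose losses are never all equal. With the hyperparameters of the original experiments, SCDRO converges almost surely to the *maximizer* of a one-dimensional convex robust loss. Averaging before normalizing removes these failures at the same $\mathcal O(d)$ cost per iteration.

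## 1 Introduction

Qi et al. (2023) study the problem

$$\min_{w\in\mathcal W}\ \Phi(w):=\max_{p\in\mathcal P_n,\ D(p,\mathbf 1/n)\le\rho}\ \sum_{i=1}^np_i\ell_i(w)-\lambda_0D(p,\mathbf 1/n),\tag{1}$$

where $\mathcal P_n$ is the probability simplex, $D$ is the KL divergence, $\rho>0$ is the radius and $\lambda_0>0$ is small. By duality, $\Phi(w)=\min_{\lambda\ge\lambda_0}F(w,\lambda)$ with

$$F(w,\lambda)=\lambda\log\Big(\frac1n\sum_{i=1}^ne^{\ell_i(w)/\lambda}\Big)+(\lambda-\lambda_0)\rho .\tag{2}$$

Their algorithm SCDRO updates the model $w$ and the temperature $\lambda$ together. It replaces the mean inside the logarithm by a moving average of rate $\beta$.

Learning $\lambda$ is what distinguishes (1) from KL-regularized DRO, and it is the only mechanism that enforces the constraint. The guarantee for SCDRO takes $\beta=1/\sqrt T$ over $T$ iterations. The experiments instead choose $\beta$ between $0.1$ and $0.9$ and decay only the step size. This suggests the following question.

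> *When the averaging rate stays fixed and the step size vanishes, which radii can SCDRO enforce, and where does its temperature go otherwise?*

We answer it in four parts.

1. We find the largest radius that SCDRO can enforce on any data set, up to an additive $o(1)$. Above it, $\lambda_t\to\lambda_0$ almost surely (Theorems 1 and 2).
2. At every radius, $\lambda_0$ attracts an interval of temperatures. We bound its width from below with no explicit dependence on $n$. Adding a large constant to the loss makes the attraction global (Theorem 3).
3. For every $B$, $\beta$ and $\rho$, we give affine losses on which the model converges to the worst point of the domain (Theorem 4).
4. A reordered update has no such attractor, and its mean weights satisfy the constraint at equilibrium (Theorem 5).

The main difficulty is that the moving average need not concentrate. Its inputs $e^{\ell_i/\lambda}$ can have arbitrarily heavy tails, so a Taylor expansion cannot give a bound that holds for all data sets.

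We work instead with the *missing mass* $\delta$, the amount by which the mean sample weight of SCDRO falls short of one. Stationarity bounds the algorithm's estimate of the divergence by the entropy term of its weights plus $\delta$. Exchanging a fresh sample with an old one bounds the second moment of the weights by about $N\delta$. Concentrated weights therefore lose mass, and this trade-off determines the critical radius.

## 2 Related Work

**Table 1.** Temperature updates in the small-step limit, for non-negative losses. The critical radius is the supremum, over all data sets and temperatures, of the mean estimated divergence.

| Update | Critical radius | Mean estimate can be negative | Unaffected by adding a constant to the loss |
|---|---|---|---|
| Exact gradient | $\infty$ | No | Yes |
| Mini-batch ($\beta=1$) | $\log B$ | No | Yes |
| SCDRO, fixed $\beta<1$ (Theorems 1–3) | $\log N-\log\log N-1+o(1)$ | Yes | No |
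| NSCDRO, fixed $\beta<1$ (Theorem 5) | $\infty$ | No | Yes |

**Compositional methods.** Moving-average estimates of an inner function are analyzed by Wang et al. (2017) and Ghadimi et al. (2020). Qi et al. (2021, 2023) apply compositional methods to DRO. At fixed $\beta$, the proof for SCDRO leaves an error proportional to $\beta$, with a coefficient exponential in $1/\lambda_0$. Wei et al. (2026) obtain an $\mathcal O(1/\sqrt T)$ rate for convex entropic risks, using a fixed temperature and a vanishing averaging rate. Gladin et al. (2025) replace log-sum-exp by a more stable surrogate. These results do not locate a learned temperature at fixed $\beta$, and ours do not contradict them.

**Limits on estimating a divergence.** The $\log B$ ceiling for mini-batch estimates is familiar from mutual information estimation (Poole et al., 2019; McAllester and Stratos, 2020). Related exponential sample requirements appear in importance sampling (Chatterjee and Diaconis, 2018) and KL-constrained DRO (Li, 2026). Levy et al. (2020) bound the bias of mini-batch DRO. This literature suggests that a moving average should act like a batch of size about $B/\beta$. We confirm the leading term. However, the next term is negative and unbounded, so it reverses the comparison with plain mini-batches.

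**Fixed averaging rates.** Reddi et al. (2018) use a rare large sample to make Adam converge to the worst point of a convex problem. Theorem 4 is in the same spirit, although our outlier ends up with too much weight and theirs with too little. Dereich et al. (2025) study Adam through its averaged vector field. Our averaging lemma uses the standard Poisson-equation method (Benveniste et al., 1990), and Lemma 3 uses an exchangeable pair (Stein, 1986).

**Learning the temperature.** Formulation (2) underlies the temperature updates of Qiu et al. (2023, 2024) and Wei et al. (2024). The last of these notes that practical averaging rates are far larger than theory prescribes. We know of no earlier analysis of the resulting temperature dynamics.

## 3 Preliminaries

**Notations.** Let $x=(w,\lambda)\in\mathbb R^{d+1}$ and $g_i(x)=e^{\ell_i(w)/\lambda}$. A batch $\xi$ consists of $B$ independent uniform indices, and $g_\xi$ is the average of $g_i$ over the batch. Let $\mathbf e$ be the last coordinate vector. Unless stated otherwise $\beta\in(0,1)$, and

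$$M=\frac B\beta,\qquad N=\frac{B(2-\beta)}{\beta(1-\beta)},\qquad \kappa=\log\frac1{1-\beta},\qquad \pi_a=\beta(1-\beta)^a\quad(a\ge0).$$

The letter $c$ denotes constants that do not depend on the step sizes or on $T$.

**Assumption 1.** The set $\mathcal W$ is compact and convex. Each $\ell_i$ has a Lipschitz gradient and satisfies $0\le\ell_i\le C$ on $\mathcal W$.

**Assumption 2.** The step sizes are positive and non-increasing, with $\sum_t\eta_t=\infty$ and $\varsigma^2:=\sum_t\eta_t^2<\infty$.

**Remark.** Qi et al. (2023) also use non-negativity, to ensure $g_i\ge1$. As they do, we work on $\mathcal X=\mathcal W\times[\lambda_0,\tilde\lambda]$ with $\tilde\lambda=\lambda_0+C/\rho$.

**Algorithm 1 (SCDRO with batch size $B$).** Start from $x_1\in\mathcal X$, $s_0\in[1,e^{C/\lambda_0}]$ and any $z_0$. For $t\ge1$, draw a fresh batch $\xi_t$ and set

$$\begin{aligned}
s_t&=(1-\beta)s_{t-1}+\beta g_{\xi_t}(x_t),\\
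z_t&=(1-\beta)z_{t-1}+\beta\big[\lambda_t\nabla g_{\xi_t}(x_t)/s_t+(\log s_t+\rho)\mathbf e\big],\\
x_{t+1}&=\Pi_{\mathcal X}(x_t-\eta_tz_t).
\end{aligned}$$

### 3.1 Mean-Field Derivation

Freeze $x$. Draw independent uniform indices $i_{a,b}$ for ages $a\ge0$ and positions $1\le b\le B$, and write $g_{a,b}=g_{i_{a,b}}(x)$. The stationary moving average and its previous value are

$$S=\sum_{a,b}\frac{\pi_a}Bg_{a,b},\qquad S'=\sum_{a,b}\frac{\pi_a}Bg_{a+1,b}.$$

They have the same law and are at least one. Define

$$Y_{a,b}=g_{a,b}/S,\qquad Y=Y_{0,1}\in(0,M],\qquad m=\mathbb EY,\qquad\delta=1-m .$$

Thus $Y$ is the weight of a fresh sample. Since $\lambda\,\partial_\lambda g_i=-g_i\log g_i$, the stationary mean of the bracket in Algorithm 1 is $V=(V_w,V_\lambda)$, where

$$V_w=\mathbb E[Y\nabla\ell_{i_{0,1}}(w)],\qquad V_\lambda=\rho-K,\qquad K:=\mathbb E[Y\log g_{0,1}]-\mathbb E\log S.\tag{3}$$

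The exact derivative is $\partial_\lambda F=\rho-D(p(x),\mathbf 1/n)$, with $p_i(x)\propto g_i(x)$. So $K$ is the algorithm's mean estimate of the divergence. The next lemma shows that $V$ governs the iterates.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) Under Assumption 2, the sums $\mathcal E_t=\sum_{j\le t}\eta_j(z_j-V(x_j))$ converge almost surely, and $\mathbb E\sup_t\|\mathcal E_t\|\le c(\varsigma+\varsigma^2)$.*

*(b) For a constant step size $\eta\le1$ and any $x^\circ\in\mathcal X$,*

$$\mathbb E\sum_{t\le T}\langle V(x_t),x_t-x^\circ\rangle\le c\,(1/\eta+\eta T).$$

*The same bound holds for the last coordinate alone.*

**Definition 1 (Critical radius).** Let $\rho_c(B,\beta)$ be the supremum of $K$ over all $n$, all non-negative loss values and all $\lambda>0$.

For comparison, suppose $k$ samples attain the largest loss at $w$. Then $D(p(x),\mathbf 1/n)$ increases to $\log(n/k)$ as $\lambda\downarrow0$. Whenever $\rho<\log(n/k)$, the correct temperature at $w$ therefore stays bounded away from zero as $\lambda_0\downarrow0$.

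## 4 Temperature Collapse with Non-convex Losses

This section does not assume convexity.

### 4.1 The Critical Radius

Let $J=\log(S/S')$ and $\varphi(u)=u-1+e^{-u}\ge0$. The following two inequalities hold for all non-negative loss values.

**Lemma 2.** $\displaystyle K\le\mathbb E[Y\log Y]+\delta-\frac{1-\beta}\beta\,\mathbb E\big[\varphi(J)\log\min(S,S')\big].$

**Lemma 3.** *We have $\delta\ge0$, with strict inequality unless all losses are equal, and*

$$\mathbb EY^2\le N\delta+2mN/M .$$

Together they give an upper bound on $\rho_c$, which a data set with two loss values attains asymptotically.

**Theorem 1.** *For every $r>0$,*

$$\rho_c(B,\beta)\le\max\Big\{1+r,\ \log\frac Nr-1+\frac{2r}M\Big\}.\tag{4}$$

*For each $\beta_0<1$, uniformly over $B\ge1$ and $\beta\le\beta_0$,*

$$\rho_c(B,\beta)=\log N-\log\log N-1+o(1)\qquad\text{as }N\to\infty.$$

The next theorem shows that $\rho_c$ is the exact threshold for universal collapse.

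**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\rho>\rho_c$, then $\lambda_t\to\lambda_0$ almost surely, for all losses and all starting points. With a constant step size $\eta\le1$ in place of Assumption 2,*

$$\frac1T\sum_{t\le T}\mathbb E[\lambda_t-\lambda_0]\le\frac{c}{\rho-\rho_c}\Big(\frac1{\eta T}+\eta\Big).$$

*(b) If $\rho<\rho_c$, there are losses and numbers $0<\lambda_-<\lambda_+<C/\rho$ with the following property. If $\lambda_0<\lambda_-$ and $\lambda_1\ge\lambda_+$, then $\inf_t\lambda_t\ge\lambda_-$ with probability at least $1-c\varsigma$.*

**Remark.** For $\beta=1$, $K$ is the mean divergence of the within-batch softmax from the uniform law on the batch. It is at most $\log B$, and it approaches this value for distinct losses as $\lambda\to0$ and then $n\to\infty$. Hence $\rho_c(B,1)=\log B$. For every fixed $\beta<1$, Theorem 1 gives

$$\rho_c(B,\beta)-\rho_c(B,1)\to-\infty\qquad(B\to\infty).$$

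For large batches, the moving average *reduces* the range of radii that can be enforced.

### 4.2 The Cold Trap

A small radius does not remove the attraction of $\lambda_0$. Let $Z$ and $Z'$ be the largest losses at $w$ in two independent batches, and put

$$\Delta=\min_{w\in\mathcal W}\mathbb E(Z'-Z)_+,\qquad\Lambda=\max\{1,\log M\},\qquad\lambda_c=\frac{\beta(1-\beta)\Delta}{5\Lambda}.$$

By compactness, $\Delta>0$ unless all losses coincide at some $w$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\Delta>0$, and $\rho>0$ is arbitrary.*

*(a) For all $w\in\mathcal W$ and $\lambda>0$,*

$$K(w,\lambda)\le\tfrac54\Lambda\,(1-\lambda_c/\lambda).$$

*If $\lambda_1\le\lambda_c/2$, then $\lambda_t\to\lambda_0$ with probability at least $1-c\varsigma$.*

*(b) For all sufficiently large constants $\alpha$, SCDRO on the losses $\ell_i+\alpha$ satisfies $\lambda_t\to\lambda_0$ almost surely from every starting point.*

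**Remark.** As $\lambda\downarrow0$, the true divergence rises to its maximum while the estimate $K$ tends to $-\infty$. The cause is the missing mass. Adding $\alpha$ to every loss leaves $Y$ and the solutions of (1) unchanged, but by (3) it changes $K$ to

$$K-\alpha\delta/\lambda.\tag{5}$$

Taking $\alpha\to-\infty$ shows that non-negativity is needed in Theorem 1. In particular, the theorem does not apply directly to signed contrastive scores.

The direction of the error comes from using the same batch in $s_t$ and $z_t$. With an independent normalizer, the mean estimate would be $\mathbb E[g_i\log g_i]\,\mathbb E[1/S]-\mathbb E\log S$. By Jensen's inequality, this is at least the true divergence.

## 5 Consequences and a Remedy for Convex Problems

### 5.1 SCDRO for Convex Problems

At a collapsed temperature, one large loss dominates $s_t$ for many steps and suppresses all other samples. Consider

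$$\mathcal W=[0,1],\qquad\ell_1(w)=1-\frac w4,\qquad\ell_2(w)=\dots=\ell_n(w)=\frac w2 .\tag{6}$$

**Theorem 4.** *Fix any $B$, $\beta\in(0,1)$ and $\rho>0$. Let*

$$n\ge\max\{2M,8e^{3\rho}\},\qquad n>\frac M\rho\Big(\log M+\frac{2\kappa}\beta\Big).$$

*For the losses (6), $\Phi$ is strictly increasing and $\Phi(1)-\Phi(0)\ge1/4$. Nevertheless, for all sufficiently small $\lambda_0$, all starting points and all step sizes satisfying Assumption 2,*

$$(w_t,\lambda_t)\to(1,\lambda_0)\quad\text{almost surely.}$$

### 5.2 Normalized SCDRO for Convex Problems

The missing mass disappears if the numerator and denominator are averaged with the same weights.

**Algorithm 2 (NSCDRO).** Update $s_t$ and $x_{t+1}$ as in Algorithm 1. Starting from any $v_0\in\mathbb R^{d+1}$, use

$$v_t=(1-\beta)v_{t-1}+\beta\nabla g_{\xi_t}(x_t),\qquad z_t=\lambda_tv_t/s_t+(\log s_t+\rho)\mathbf e .$$

This ratio estimator is the one in ASCDRO (Qi et al., 2023), with the variance-reduction terms removed. It needs one backpropagation per step. What we add is its behavior at fixed $\beta$. Define

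$$F_\beta(x)=\lambda\,\mathbb E\log S+(\lambda-\lambda_0)\rho,\qquad\nu(x)=n\sum_ip_i(x)^2 .$$

**Theorem 5.** *Under Assumption 1, Lemma 1 holds for NSCDRO with $V=\nabla F_\beta$. Moreover:*

*(a) Adding a constant to the losses does not change $V$, and $F_\beta$ is convex in $\lambda$. If $k$ samples attain the largest loss at $w$ and $\rho<\log(n/k)$, then $V_\lambda(w,\lambda)<0$ for all small $\lambda>0$.*

*(b) We have $V_w=\sum_iq_i\nabla\ell_i(w)$ for some $q\in\mathcal P_n$ with $D(q,\mathbf 1/n)\le\rho-V_\lambda$. This $q$ is feasible for (1) whenever $\lambda$ minimizes $F_\beta(w,\cdot)$ on $[\lambda_0,\tilde\lambda]$.*

*(c) $0\le F(x)-F_\beta(x)\le\lambda\kappa\,\nu(x)/B$.*

*(d) For convex losses and $\eta=1/\sqrt T$, the average iterate satisfies $\mathbb EF_\beta(\bar x_T)-\min_{\mathcal X}F_\beta\le c/\sqrt T$. On the instances of Theorem 4, $\bar w_T$ converges in probability to the true minimizer $0$.*

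**Remark.** At fixed $\beta$, NSCDRO still solves a surrogate problem, with bias bounded in (c). Its mean weights may use less than the full radius at equilibrium, but by (b) they never exceed it.

## 6 A Worked Instance

We evaluate the bounds at $B=128$, $\beta=1/2$ and $\lambda_0=10^{-3}$, which lie in the experimental grid of Qi et al. (2023). All numbers below follow from proved inequalities; we report no simulations. Here $M=256$ and $N=768$.

**Critical radius.** Taking $r=3.44$ in (4) gives $\rho_c\le4.44$. Without averaging, the threshold is $\log128>4.85$.

**Cold trap.** We have $\lambda_c>\Delta/111$. Thus $\lambda_0$ lies inside the trap whenever $\Delta\ge0.111$.

**Wrong model.** Take $\rho=0.5$, as in their convergence plots, and $n=5000$ in (6).

- Inequality (9) below gives $K<0.43<\rho$ everywhere.
- For $\lambda\le1/960$, inequality (10) with $A=320$ gives sample 1 a mean weight above $0.048$. All other samples together receive less than $0.0003$. Hence $V_w<-0.01$.

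The proof of Theorem 4 then gives $w_t\to1$ almost surely. In the limit, SCDRO places over 99% of its mean weight on one sample, although the constraint allows less than 15%.

## 7 Conclusions

At a fixed averaging rate, SCDRO cannot enforce a radius above $\log N-\log\log N-1+o(1)$. At smaller radii, its temperature can still collapse and lead the model to the worst feasible point. Averaging before normalizing prevents this.

Our results concern the stated update, sampling with replacement, and small steps. The constants $c$ can be exponential in $C/\lambda_0$, so we make no claim about any particular finite training run.

## A Preliminary Lemmas

**Lemma 4.** *Let $y_{t+1}=\Pi_{[y_-,y_+]}(y_t-\eta_t(f_t+\epsilon_t))$ with $y_1\in[y_-,y_+]$, under Assumption 2. Suppose $e_t=\sum_{j\le t}\eta_j\epsilon_j$ converges.*

*(a) If $\liminf_tf_t>0$, then $y_t\to y_-$.*

*(b) Let $y_1\le y'<y''$, and suppose $f_t\ge0$ whenever $y_t\in[y',y'']$. If $\eta_1\sup_t|f_t|+2\sup_t|e_t|\le y''-y'$, then $y_t\le y''$ for all $t$.*

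*Proof.* If $y_{j+1},\dots,y_t$ all exceed $y_-$, no projection in these steps moves the iterate up. Hence

$$y_t\le y_j-\sum_{k=j}^{t-1}\eta_kf_k+|e_{t-1}-e_{j-1}|.\tag{7}$$

(a) The sequence visits $y_-$ infinitely often, since otherwise (7) would force $y_t\to-\infty$. Let $j$ be the last visit up to time $t$. Then $j\to\infty$, and (7) gives $y_t\le y_-+o(1)$.

(b) Suppose $t$ is the first time with $y_t>y''$, and let $j<t$ be the last time with $y_j\le y'$. Then $f_k\ge0$ for $j<k<t$. So (7) gives $y_t\le y''$, a contradiction. ∎

We apply this lemma to one coordinate of $x_t$, or its negative, with $f_t$ the corresponding coordinate of $\pm V(x_t)$. Since $\eta_1\le\varsigma$, Lemma 1(a) and Markov's inequality show that the last hypothesis of (b) holds with probability at least $1-c\varsigma$.

### A.1 Proof of Lemma 1

Both algorithms have the form

$$\sigma_t=(1-\beta)\sigma_{t-1}+\beta\,\Gamma(x_t,\xi_t),\qquad z_t=(1-\beta')z_{t-1}+\beta'H_t,\qquad H_t=H(x_t,\xi_t,\sigma_t).$$

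For SCDRO, $\sigma=s$ and $\beta'=\beta$. For NSCDRO, $\sigma=(s,v)$ and $\beta'=1$. The state $\sigma_t$ stays in a compact convex set on which $s\ge1$. On this set, $\Gamma$, $H$ and $\partial_\sigma H$ are bounded and Lipschitz. In particular $\|z_t\|\le c$ and $\|x_{t+1}-x_t\|\le c\eta_t$.

Let $\xi^0,\xi^1,\dots$ be independent batches. Define

$$\sigma^k(x,\sigma)=\sum_{a\le k}\pi_a\Gamma(x,\xi^a)+(1-\beta)^{k+1}\sigma,\qquad h_k(x,\sigma)=\mathbb EH(x,\xi^0,\sigma^k(x,\sigma))-V(x).$$

The stationary state is $\sigma^k(x,\tilde\sigma)$, where $\tilde\sigma=\sum_a\pi_a\Gamma(x,\xi^{k+1+a})$. Therefore

$$h_k(x,\sigma)=(1-\beta)^{k+1}\,\mathbb E\int_0^1\partial_\sigma H\big(x,\xi^0,\sigma^k(x,\tau\sigma+(1-\tau)\tilde\sigma)\big)(\sigma-\tilde\sigma)\,d\tau .$$

The expectation is bounded and Lipschitz in $(x,\sigma)$, uniformly in $k$. Hence $U=\sum_{k\ge0}h_k$ is bounded and Lipschitz.

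Let $\sigma^+=(1-\beta)\sigma+\beta\Gamma(x,\xi)$. Then $h_{k+1}(x,\sigma)=\mathbb Eh_k(x,\sigma^+)$, so $U(x,\sigma)-\mathbb EU(x,\sigma^+)=h_0(x,\sigma)$. It follows that

$$\zeta_t=H_t-V(x_t)+U(x_t,\sigma_t)-U(x_t,\sigma_{t-1})$$

is a bounded martingale difference. Put

$$R_t=U(x_{t+1},\sigma_t)+(1/\beta'-1)z_t,\qquad r_t=U(x_{t+1},\sigma_t)-U(x_t,\sigma_t).$$

Since $z_t=H_t+(1/\beta'-1)(z_{t-1}-z_t)$, we obtain

$$z_t-V(x_t)=\zeta_t+(R_{t-1}-R_t)+r_t,\qquad\|R_t\|\le c,\quad\|r_t\|\le c\eta_t.\tag{8}$$

(a) The martingale $\sum\eta_t\zeta_t$ is bounded in $L^2$. It converges, and by Doob's inequality its expected maximal norm is at most $c\varsigma$. Summation by parts shows that $\sum\eta_t(R_{t-1}-R_t)$ converges, with partial sums bounded by $c\eta_1$. Finally, $\sum\eta_t\|r_t\|\le c\varsigma^2$.

(b) Non-expansiveness of the projection gives $\sum_{t\le T}\langle z_t,x_t-x^\circ\rangle\le c(1/\eta+\eta T)$. Now substitute (8). The martingale term has mean zero. The $r_t$ term is $\mathcal O(\eta T)$, and the $R_t$ term is $\mathcal O(1+\eta T)$ by summation by parts. Since $\mathcal X$ is a product, the same argument applies to $\lambda$ alone. ∎

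## B Proofs in Section 4

### B.1 Technical Lemmas

**Proof of Lemma 2.** Let $\bar Y=\frac1B\sum_bY_{0,b}$. Using $\log g_{0,1}=\log Y+\log S$ and exchangeability within a batch,

$$K=\mathbb E[Y\log Y]+\mathbb E[(\bar Y-1)\log S].$$

The recursion for $S$ reads $1=(1-\beta)e^{-J}+\beta\bar Y$. Equivalently,

$$\bar Y-1=\frac{1-\beta}\beta\,(J-\varphi(J)).$$

Since $\log S$ and $\log S'$ have the same first two moments, $\mathbb EJ=0$ and $\mathbb E[J\log S]=\frac12\mathbb EJ^2$. Consequently

$$\delta=\frac{1-\beta}\beta\,\mathbb E\varphi(J),\qquad K=\mathbb E[Y\log Y]+\frac{1-\beta}\beta\,\mathbb E\Big[\frac{J^2}2-\varphi(J)\log S\Big].$$

Now $\log S=J_++\log\min(S,S')$, so it suffices to show $u^2/2\le(1+u_+)\varphi(u)$.

For $u\le0$, this follows from the exponential series. For $u>0$,

$$\varphi(u)=\int_0^u(1-e^{-\tau})\,d\tau\ge\int_0^u\frac{\tau}{1+\tau}\,d\tau\ge\frac{u^2}{2(1+u)}.\qquad∎$$

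**Proof of Lemma 3.** We have $\sum_{a,b}(\pi_a/B)Y_{a,b}=1$ and $\mathbb EY_{0,b}=m$. Hence

$$\delta=\sum_{a\ge1}\sum_b\frac{\pi_a}B\,\mathbb E[Y_{a,b}-Y].$$

Fix $a\ge1$ and $b$, and write $g=g_{0,1}$ and $g'=g_{a,b}$. Exchanging these two samples preserves the joint law and turns $S$ into

$$\tilde S=S-\frac{\pi_0-\pi_a}B(g-g').$$

In particular $\mathbb E[(g'-g)_+/S]=\mathbb E[(g-g')_+/\tilde S]$. Since $\tilde S\le S$ when $g>g'$,

$$\mathbb E[Y_{a,b}-Y]=\frac{\pi_0-\pi_a}B\,\mathbb E\frac{(g-g')_+^2}{S\tilde S}\ge\frac{\pi_0-\pi_a}B\,\mathbb E(Y-Y_{a,b})_+^2 .$$

This proves the claims about the sign of $\delta$.

Let $\omega_{a,b}=N\pi_a(\pi_0-\pi_a)/B^2$. These numbers sum to one, because

$$\sum_a\pi_a(\pi_0-\pi_a)=\beta-\frac\beta{2-\beta}=\frac BN .$$

Also $\omega_{a,b}\le(N/M)\pi_a/B$, so $\sum_{a,b}\omega_{a,b}Y_{a,b}\le N/M$. By convexity,

$$N\delta\ge\mathbb E\sum_{a,b}\omega_{a,b}(Y-Y_{a,b})_+^2\ge\mathbb E(Y-N/M)_+^2 .$$

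To finish, apply $y^2\le(y-u)_+^2+2uy$ with $y=Y$ and $u=N/M$. ∎

Since $m\le1$ and $S\ge1$, formula (3) also gives $K\le C/\lambda$.

### B.2 Proof of Theorem 1

*Upper bound.* Apply Jensen's inequality under the probability measure with density $Y/m$. Then use the tangent bound $\log u\le\log(N/r)-1+ru/N$ and Lemma 3:

$$\mathbb E[Y\log Y]\le m\log\frac{\mathbb EY^2}m\le m\Big(\log\frac Nr-1+\frac{2r}M\Big)+r\delta .$$

The term subtracted in Lemma 2 is non-negative, so

$$K\le m\Big(\log\frac Nr-1+\frac{2r}M\Big)+\delta(1+r).$$

Since $m+\delta=1$, this proves (4).

For $\beta\le\beta_0$, the ratio $N/M=(2-\beta)/(1-\beta)$ lies between $2$ and a constant. Taking $r=\log N-\log\log N-2$ gives the asymptotic upper bound.

*Lower bound.* Let $n=\lfloor N/\log N\rfloor$ and $G=n\log^2N$. Take $\lambda=1$, $\ell_1=\log G$, and all other losses zero. Put $\varepsilon=n/M$, which is of order $1/\log N$.

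Condition on $i_{0,1}=1$. The squares of all the weights $\pi_a/B$ sum to $1/((2-\beta)M)$. So the conditional mean $\mu$ and variance $\sigma^2$ of $S$ satisfy

$$\mu=1+(G-1)\Big(\frac1M+\frac{1-1/M}n\Big)=\frac Gn\big(1+\varepsilon+o(\varepsilon)\big),$$

$$\frac{\sigma^2}{\mu^2}=\frac{(G-1)^2}{\mu^2}\cdot\frac1n\Big(1-\frac1n\Big)\Big(\frac1{(2-\beta)M}-\frac1{M^2}\Big)=\frac\varepsilon{2-\beta}+o(\varepsilon).$$

The variable $S-\mu$ is a sum of independent centered terms, each bounded by $G/M$. Its third moment is therefore at most $(G/M)\sigma^2=o(\varepsilon)\mu^3$.

For $u>-1$ we have $(1+u)^{-1}\ge1-u+u^2-u^3$. Applying this to $u=S/\mu-1$ gives

$$q:=\frac Gn\,\mathbb E\Big[\frac1S\,\Big|\,i_{0,1}=1\Big]\ge1-\varepsilon+\frac\varepsilon{2-\beta}-o(\varepsilon)=1-\frac{1+o(1)}{\log N}.$$

The last step uses $\varepsilon(1-\beta)/(2-\beta)=n/N$.

Without conditioning, $\mathbb E\log S\le\log\mathbb ES\le\log(1+G/n)$. Since $\log G=(1+o(1))\log N$,

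$$K\ge q\log G-\log(1+G/n)=\log n-(1-q)\log G-o(1)\ge\log n-1-o(1).\qquad∎$$

### B.3 Proof of Theorem 2

(a) We have $V_\lambda\ge\rho-\rho_c>0$ on $\mathcal X$. Lemmas 1(a) and 4(a) give almost sure convergence. For constant steps, apply Lemma 1(b) to the last coordinate with $\lambda^\circ=\lambda_0$.

(b) By Definition 1 and continuity, there are losses independent of $w$ such that $K>\rho$ on some interval $[\lambda_-,\lambda_+]$. Since $K\le C/\lambda$, we have $\lambda_+<C/\rho$. Apply Lemma 4(b) to $y_t=-\lambda_t$, with $y'=-\lambda_+$ and $y''=-\lambda_-$. ∎

### B.4 Proof of Theorem 3

(a) Since $Y\le M$, we have $\mathbb E[Y\log Y]+\delta\le m\log M+\delta\le\Lambda$.

Let $Z$ and $Z'$ be the largest losses in the batches of age $0$ and age $1$, respectively. Put $A=\log(4M/(1-\beta))$. On the event $(Z'-Z)/\lambda>A$,

$$S'\ge e^{Z'/\lambda}/M\ge4e^{Z/\lambda},\qquad\text{so}\qquad(1-\beta)S'\le S\le(1-3\beta/4)S'.$$

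On this event $J\le-3\beta/4$, so $\varphi(J)\ge J^2/2\ge\beta^2/4$. Since $Z\ge0$, we also have $\log\min(S,S')\ge(Z'-Z)/\lambda-A$ there. Off the event, $\varphi(J)\log\min(S,S')\ge0$. Lemma 2 now gives

$$K\le\Lambda-\frac{\beta(1-\beta)}4\,\mathbb E\Big(\frac{Z'-Z}\lambda-A\Big)_+\le\Lambda+\frac{\beta(1-\beta)}4\Big(A-\frac\Delta\lambda\Big).$$

Finally, $\beta(1-\beta)A\le\frac14\log(4M)+e^{-1}\le\Lambda$. This proves the bound on $K$.

In particular, $V_\lambda\ge\rho$ whenever $\lambda\le\lambda_c$. Lemma 4(b), with $y'=\lambda_c/2$ and $y''=\lambda_c$, keeps $\lambda_t\le\lambda_c$ for all $t$ with probability at least $1-c\varsigma$. On that event, Lemma 4(a) gives $\lambda_t\to\lambda_0$.

(b) By (5), the shifted estimate is at most $(C-\alpha\delta)/\lambda$, where $C$ bounds the unshifted losses. For $\lambda\ge2C/\rho$, this is at most $\rho/2$.

On the compact set where $\lambda_0\le\lambda\le2C/\rho$, the function $\delta$ is continuous and positive by Lemma 3. So the shifted estimate is non-positive there once $\alpha$ is large.

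Thus $V_\lambda\ge\rho/2$ for all $\lambda\ge\lambda_0$, whatever upper bound $\tilde\lambda$ is used. Lemmas 1(a) and 4(a) complete the proof. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 4

*The robust loss.* Merging samples $2,\dots,n$ shows that every feasible $p$ satisfies $\rho\ge p_1\log n-\log2$. Hence $p_1\le1/3$. So $\Phi$ is a maximum of affine functions whose slopes $\frac12-\frac34p_1$ are all at least $\frac14$.

*The temperature.* Let $\gamma=(\ell_1-\ell_2)/\lambda\ge1/(4\lambda)$. By (5), subtracting $\ell_2\ge0$ from all losses can only increase $K$. To bound $K$, we may therefore assume $g_1=e^\gamma$ and $g_i=1$ for $i\ge2$. Then $\mathbb E[Y\log g_{0,1}]\le M\gamma/n$.

Sample 1 occurs in the $\lceil2/\beta\rceil$ youngest batches with probability at least $1-e^{-2M/n}\ge M/n$. In that case $\log S\ge\gamma-\log M-2\kappa/\beta$. In all cases $\log S\ge0$. Hence

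$$K\le\frac{M\gamma}n-\frac Mn\Big(\gamma-\log M-\frac{2\kappa}\beta\Big)_+\le\frac Mn\Big(\log M+\frac{2\kappa}\beta\Big)<\rho.\tag{9}$$

Lemmas 1(a) and 4(a) give $\lambda_t\to\lambda_0$ almost surely.

*The model.* Let $q=\mathbb E[Y\mathbf 1\{i_{0,1}=1\}]$, so that $V_w=-q/4+(m-q)/2$. For every integer $A\ge1$,

$$q\ge\frac1{1+n/M+ne^{-\gamma}},\qquad m-q\le e^{-AB/n}+Me^{\kappa A-\gamma}.\tag{10}$$

The first bound follows from Jensen's inequality and $\mathbb E[S\mid i_{0,1}=1]\le g_2+g_1(1/M+1/n)$.

For the second, note that $m-q\le\mathbb E[g_2/S]$ and $g_2/S\le1$. Sample 1 is absent from the $A$ youngest batches with probability at most $e^{-AB/n}$. When it is present, $g_2/S\le Me^{\kappa A-\gamma}$.

Choose $A$ large and then $\lambda^\circ$ small. By (10), $V_w$ is bounded above by a negative constant for all $w$ and all $\lambda\le\lambda^\circ$. If $\lambda_0<\lambda^\circ$, then eventually $\lambda_t\le\lambda^\circ$. Lemma 4(a), applied to $-w_t$, gives $w_t\to1$. ∎

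### C.2 Proof of Theorem 5

At frozen $x$, the stationary value of $v_t$ is $\nabla S$. So $V=\nabla F_\beta$, and Appendix A.1 applies.

Let $Q_i=\sum_{a,b}(\pi_a/B)\mathbf 1\{i_{a,b}=i\}$ and $P_i=Q_ig_i/S$. Both are random probability vectors with almost surely positive entries, and $\mathbb EQ=\mathbf 1/n$. Differentiation gives

$$V_w=\sum_i\mathbb E[P_i]\,\nabla\ell_i(w),\qquad V_\lambda=\rho-\mathbb ED(P,Q).$$

Moreover, $\lambda\log S=\max_{p\in\mathcal P_n}\{\sum_ip_i\ell_i(w)-\lambda D(p,Q)\}$. Hence $F_\beta$ is convex in $\lambda$, and jointly convex when the losses are convex.

(a) Adding a constant to the losses does not change $P$. Let $I$ be the set of the $k$ samples with the largest loss. As $\lambda\to0$, $D(P,Q)\to-\log Q(I)$. Fatou's lemma and Jensen's inequality give

$$\liminf_{\lambda\to0}\mathbb ED(P,Q)\ge\log(n/k)>\rho.$$

(b) Take $q=\mathbb EP$. Joint convexity of the divergence gives $D(q,\mathbf 1/n)\le\mathbb ED(P,Q)$. Since $D(P,Q)\le C/\lambda$, we have $V_\lambda>0$ at $\tilde\lambda$. Every minimizer in $\lambda$ therefore has $V_\lambda\ge0$.

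(c) Let $\bar g=\frac1n\sum_ig_i$ and $\hat S=S/\bar g$. Then $F-F_\beta=-\lambda\,\mathbb E\log\hat S$, which is non-negative by Jensen's inequality.

For a uniform index $i$, the variable $y=g_i/\bar g$ has mean $1$ and second moment $\nu$. Let $h(u)=u/(1+u)$. For $t\ge0$, Jensen's inequality under the density $y$ gives

$$\mathbb Ee^{-ty}\le1-t\,\mathbb E\frac y{1+ty}\le1-\frac t{1+t\nu}\le e^{-h(t\nu)/\nu}.$$

Put $\theta=B/(\kappa\nu)$. Since $\pi_a=\int_a^{a+1}\kappa e^{-\kappa\tau}d\tau$ and $h$ is concave,

$$-\log\mathbb Ee^{-t\hat S}\ge\frac B\nu\sum_ah\Big(\frac{t\nu\pi_a}B\Big)\ge\frac B\nu\int_0^\infty h\Big(\frac{te^{-\kappa\tau}}\theta\Big)d\tau=\theta\log\Big(1+\frac t\theta\Big).$$

So the Laplace transform of $\hat S$ is at most that of a gamma variable with shape and rate $\theta$. The identity $\log u=\int_0^\infty(e^{-t}-e^{-tu})\,dt/t$ then yields

$$\mathbb E\log\hat S\ge\psi(\theta)-\log\theta\ge-1/\theta,$$

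where the last step is the standard lower bound on the digamma function $\psi$.

(d) The rate follows from convexity and Lemma 1(b), with $x^\circ$ a minimizer of $F_\beta$.

On the instances of Theorem 4, part (b) shows that $q$ is feasible at any minimizer of $F_\beta$. Appendix C.1 then gives $V_w\ge1/4$ there, which forces $w=0$. By compactness, convergence in value implies $\bar w_T\to0$ in probability. ∎
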